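# The worst-case number of zero patterns per source in blind separation of overcomplete sparse mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider noiseless mixtures $X=AS$ of a known number $n$ of sources on $m$ sensors, $n\ge m\ge3$. At most $m-k$ sources are active at a time, and any $m$ columns of $A$ are linearly independent. Competing representations obey the same assumptions. For $k=1$, Georgiev, Theis and Cichocki proposed an identifiability condition with $m$ groups of samples per source, each group sharing a zero pattern. We study how many different patterns per source are needed for a guarantee that holds for every choice of patterns and every such $A$, when each pattern has sufficiently many samples in general position.

For $2\le k\le m-2$ the answer is exactly $\binom{n-2}{m-k-2}+1$. For $k=1$ and $m=3$ it is $\lfloor n/2\rfloor+1$. For $k=1$ and $m\ge4$ it is a fraction $\frac1{em}+O(m^{-2}+m/n)$ of all $\binom{n-1}{m-2}$ patterns containing the source. The lower bound comes from pairs of trigonometric mixing matrices which, on suitable patterns, no number of samples can distinguish. Assuming Erdős's bound on four-point lines, which follows from a recent preprint, the fraction tends to $(m-3)^{m-3}/(m-2)^{m-2}$ for each fixed $m\ge4$ as $n\to\infty$.

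## 1. INTRODUCTION

When there are more sources than sensors, sparseness can supply the information that the sensors lack. The data are written as

$$X=AS,\qquad A\in\mathbb R^{m\times n},\quad S\in\mathbb R^{n\times N},\tag{1}$$

with at most $m-k$ nonzero entries in each column of $S$. Two questions arise:

1) Which conditions on $S$ make $A$ identifiable? This is the *Blind Source Separation* (BSS) problem.

2) Which conditions on $X$ make the representation (1) unique? This is the *Sparse Component Analysis* (SCA) problem.

For $k=1$, Georgiev, Theis and Cichocki [1] answer both questions by a count. Their Theorem 1 asks that every source be active in $m$ groups of $m$ samples, each group having one zero pattern. Their Theorem 4 asks that every column of $A$ be the intersection of $m$ hyperplanes containing data.

The journal version [2] uses all patterns, as do the results of [3], [4] for sparser sources. Garfinkle and Hillar [5] use suitably designed smaller families and allow arbitrary competing matrices. They require the union of any two patterns to index independent columns, so their theorem does not cover $k=1$, $n>m$. For generic local uniqueness with known patterns, see [6]. Cohen and Gillis [7] showed, for $m=n$, that groups of $m$ samples can be too small.

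In this paper we study the other parameter of [1], the *number* of groups. Let $D_k(m,n)$ be the largest number of patterns per source that can fail to identify $A$, however many samples are taken. Put

$$\theta(m,n)=\frac{D_1(m,n)}{\binom{n-1}{m-2}},\qquad \theta_m=\frac{(m-3)^{m-3}}{(m-2)^{m-2}}=\frac1{em}+O(m^{-2})\quad(m\ge4).$$

We assume that $n$ is known and that both the true and the competing mixing matrix have any $m$ columns independent. The results are as follows.

| Case | Result | Theorems |
|---|---|---|
| $2\le k\le m-2$ | $D_k=\binom{n-2}{m-k-2}$ | 2 |
| $k=1$, $m=3$ | $D_1=\lfloor n/2\rfloor$ | 2, 3 |
| $k=1$, $m\ge3$ | $\frac{m-2}{n-1}\le\theta\le\frac{m-2}{n-1}+\frac1{m-1}$ | 2 |
| $k=1$, $m\ge4$ | $\theta=\frac1{em}+O(m^{-2}+m/n)$, with an absolute constant | 3, 4 |
| $k=1$, fixed $m\ge4$, assuming (E) of Section 2.4 | $\theta\to\theta_m$ as $n\to\infty$ | 3, 5 |

Thus for fixed $m$ and growing $n$, a vanishing fraction of the patterns suffices when $k\ge2$, while a positive fraction is needed when $k=1$. These are worst-case statements. A particular family of patterns, or a particular matrix, may need fewer.

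Our construction uses cosets on a curve with a group law. This device is classical in the orchard problem (see for instance [8], [9], and [10] for three cosets on a cubic). Its higher-dimensional form is developed by Lin and Swanepoel [11]. The new points are its use for two mixing matrices with a common part, and the matching upper bound.

## 2. BLIND SOURCE SEPARATION

Let $n\ge m\ge3$ and $s=m-k$, with $2\le s\le m-1$. The assumptions are those of [1]:

A1) any $m$ columns of the mixing matrix are linearly independent;

A2) each column of the source matrix has at most $s$ nonzero entries.

Two mixing matrices are *equivalent* if they agree up to permutation and scaling of columns. We call $A$ *identifiable* from $X$ if $X=BS'$, with $B\in\mathbb R^{m\times n}$ satisfying A1) and $S'$ satisfying A2), forces $B$ to be equivalent to $A$.

A *pattern* is an $s$-element set $I$ of sources. A column of $S$ has pattern $I$ if it vanishes outside $I$. For any set $I$, we write $A_I$ for the span of the corresponding columns. We shall often use two consequences of A1):

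- A proper subspace of dimension $p$ contains at most $p$ columns.
- If $|I\cup J|\le m$, then $A_I\cap A_J=A_{I\cap J}$.

A subspace is *common* to $A$ and $B$ if it equals $A_I=B_J$ for some patterns $I,J$. Let $\delta(A,B)$ be the minimum, over the columns of $A$, of the number of common subspaces containing that column. Formally, we define

$$D_k(m,n)=\max\{\delta(A,B):\ A,B\text{ satisfy A1) and are not equivalent}\}.$$

### 2.1. Matrix identification

We first check that $D_k$ is the threshold described in the introduction.

**Theorem 1 (Identifiability conditions).** *Let $\mathcal G$ be a family of patterns. Let $S$ satisfy A2) and contain disjoint groups of $g$ columns, one group with pattern $I$ for each $I\in\mathcal G$.*

*(a) Suppose that $g>(s-1)\binom ns$, that any $s$ columns of a group are independent, and that each source belongs to more than $D_k$ patterns of $\mathcal G$. Then every $A$ satisfying A1) is identifiable from $AS$.*

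*(b) Let $g\ge1$ be arbitrary, and suppose that each source belongs to more than $D_k+\lfloor2mn/g\rfloor$ patterns of $\mathcal G$. Then the same conclusion holds for almost all values of the active entries in the groups. The exceptional set does not depend on $A$.*

*(c) There are a family $\mathcal G$, with each source in at least $D_k$ patterns, and a matrix $A$ satisfying A1), such that $A$ is not identifiable from $AS$ for any $S$ whose columns all have patterns in $\mathcal G$.*

**Proof.** (a) This is the pigeonhole argument of [4], [5]. If $AS=BS'$, then $s$ mixtures from the group of $I$ lie in one subspace $B_J$. They span $A_I$, so $A_I=B_J$. Hence $\delta(A,B)>D_k$, and $B$ is equivalent to $A$.

(b) Let $\sigma\in\mathbb R^M$ list the active entries. Call a column in the group of $I$ *exceptional* for $(A,B)$ if its mixture lies in some $B_J\ne A_I$. Fix $2mn+1$ columns and a pattern $J$ for each.

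Consider the semialgebraic set of triples $(A,B,\sigma)$, with $A,B$ satisfying A1), for which these columns are exceptional through these patterns. Each nonempty fibre over $(A,B)$ is a linear space of codimension at least $2mn+1$. So the set has dimension less than $M$, and its projection to $\mathbb R^M$ has measure zero.

There are finitely many choices of columns and patterns. Therefore, for almost all $\sigma$, no pair $(A,B)$ has more than $2mn$ exceptional columns. If $AS=BS'$ and $A_I$ is not common, then all $g$ columns of its group are exceptional. This happens for at most $\lfloor2mn/g\rfloor$ patterns, so again $\delta(A,B)>D_k$.

(c) Take a pair attaining $D_k$, and let $\mathcal G$ consist of the patterns $I$ with $A_I$ common. Every mixture then lies in some $B_J$. ∎

The next lemma bounds the number of subspaces through a vector that is not a column.

**Lemma 1.** *Let $A$ satisfy A1), and let $b\ne0$ be parallel to no column of $A$.*

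*(a) If $p\le m-2$, at most $\binom{n-2}{p-2}$ sets $I$ of size $p$ satisfy $b\in A_I$. This bound is read as $0$ for $p<2$.*

*(b) At most $\binom{n-2}{m-3}+\frac1{m-1}\binom{n-2}{m-2}$ sets $I$ of size $m-1$ satisfy $b\in A_I$.*

**Proof.** (a) We use induction on $n$, for all $m$ and $p$ together. The case $p<2$ is clear.

If $n=m$, every such $I$ contains the support of $A^{-1}b$, which has at least two elements. If $b\in A_P$ with $|P|=2$, then $|I\cup P|\le m$ gives $b\in A_{I\cap P}$, so $I\supseteq P$. The bound follows in both cases.

Otherwise fix a column $a$. By induction, at most $\binom{n-3}{p-2}$ of the sets avoid $a$. In $\mathbb R^m/\mathbb Ra$ the other columns satisfy A1), and the image of $b$ is nonzero and parallel to none of them. So at most $\binom{n-3}{p-3}$ of the sets contain $a$. The two bounds add up to $\binom{n-2}{p-2}$.

(b) Choose a uniformly random set $K$ of $m-2$ columns, and add a uniformly random further column to obtain $I$. By (a),

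$$\Pr(b\in A_K)\le q:=\frac{(m-2)(m-3)}{n(n-1)}.\tag{2}$$

If $b\notin A_K$, the hyperplane $A_K+\mathbb Rb$ contains at most one column outside $K$. Hence

$$\Pr(b\in A_I\mid K)\le\frac1{n-m+2}\qquad\text{whenever } b\notin A_K.\tag{3}$$

Since $1-q=\frac{(n-m+2)(n+m-3)}{n(n-1)}$, we obtain

$$\Pr(b\in A_I)\le q+\frac{1-q}{n-m+2}=\frac{(m-1)(m-2)+(n-m+1)}{n(n-1)}.$$

Multiplying by $\binom n{m-1}$ proves (b). ∎

**Theorem 2 (Threshold – general case).** *If $2\le k\le m-2$, then $D_k(m,n)=\binom{n-2}{m-k-2}$. For $k=1$,*

$$\binom{n-2}{m-3}\le D_1(m,n)\le\binom{n-2}{m-3}+\frac1{m-1}\binom{n-2}{m-2}.$$

**Proof.** If $A$ and $B$ are not equivalent, some column of $A$ is parallel to no column of $B$. Lemma 1, applied to this vector and the matrix $B$, gives the upper bounds.

For the lower bounds, obtain $B$ from $A$ by replacing $a_1$ with $a_1+\varepsilon a_2$. For small $\varepsilon\neq0$, the matrix $B$ satisfies A1) and is not equivalent to $A$. The subspace $A_I$ is common whenever $1\notin I$ or $\{1,2\}\subseteq I$. Sources 1 and 2 each belong to at least $\binom{n-2}{s-2}$ such patterns. Every other source belongs to $\binom{n-2}{s-1}+\binom{n-3}{s-3}\ge\binom{n-2}{s-2}$ of them. ∎

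Let $\Delta$ be the upper bound of Theorem 2. If the hypotheses of Theorem 1(a) hold with $\Delta$ in place of $D_k$, then $A$ is recovered as follows.

**Algorithm for identification of the mixing matrix**

1) Find all $s$-dimensional subspaces containing more than $(s-1)\binom ns$ columns of $X$ of which any $s$ are independent.

2) Return the one-dimensional intersections of these subspaces that lie in more than $\Delta$ of them.

By the pigeonhole argument, step 1 finds only subspaces $A_I$, and it finds all those with $I\in\mathcal G$. By Lemma 1, the lines lying in more than $\Delta$ of them are exactly the lines of the columns. Each such line is the intersection of the subspaces through it, since a larger intersection would contain further such lines. The algorithm attains the threshold when $k\ge2$ or $m=3$. We make no claim about its efficiency.

### 2.2. Non-identifiable mixtures

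From now on $k=1$. We put $d=m-1$ and $r=m-2$. For $m\ge4$ we also put $\kappa=(1-1/r)^{r-1}$, so that $\kappa\ge1/e$ and $\theta_m=\kappa/r$.

For real $x$, write $\phi=\pi x$ and define

$$\gamma(x)=\big(\cos(m\phi-m\pi/2),\ \cos^{m-2}\phi,\ \cos^{m-3}\phi\,\sin\phi,\ \dots,\ \sin^{m-2}\phi\big)^T\in\mathbb R^m.$$

Up to sign, $\gamma(x)$ depends only on $x$ modulo 1. This is a rational acnodal curve, and the following lemma is its known group law [11]. We include a direct proof.

**Lemma 2.** *For parameters that are distinct modulo 1, any $m-1$ vectors $\gamma(x_i)$ are independent. Moreover, $m$ of them are dependent if and only if $x_1+\dots+x_m\in\mathbb Z$.*

**Proof.** Let $f$ be the first coordinate of $\gamma$, and let $V$ be the span of the others. Then $V$ is the space of homogeneous forms of degree $m-2$ in $(\cos\phi,\sin\phi)$. A nonzero element of $V$ has at most $m-2$ zeros modulo $\pi$, which gives the first claim.

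The forms of degree $m$ make up the space $V\oplus\operatorname{span}(\cos m\phi,\sin m\phi)$. The $m$ vectors are dependent exactly when a nonzero element of $\mathbb Rf\oplus V$ vanishes at all $\phi_i=\pi x_i$. Such an element must be a multiple of

$$\prod_{i=1}^m\sin(\phi-\phi_i)=2^{1-m}\cos\Big(m\phi-\frac{m\pi}2-\sum_i\phi_i\Big)+v,\qquad v\in V.$$

This product lies in $\mathbb Rf\oplus V$ if and only if $\sin\sum_i\phi_i=0$. ∎

**Theorem 3 (Lower bound).** *We have $D_1(3,n)=\lfloor n/2\rfloor$. For $m\ge4$,*

$$\theta(m,n)\ge\kappa\Big(\frac1r-\frac{r+1}n\Big)\ge\theta_m-\frac{m-1}n.$$

**Proof.** Write $n=c+t$ with $1\le t\le c$ and $\gcd(c,r)=1$. Choose $T\subseteq\mathbb Z_c$ of size $t$, and real numbers $\xi,\eta$ such that $1,\xi,\eta$ are rationally independent. Consider the parameters

$$x_u=\xi+\frac uc\quad(u\in\mathbb Z_c),\qquad y_i=\eta+\frac ic,\qquad z_i=-r\xi-\eta+\frac ic\quad(i\in T).$$

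They are distinct modulo 1. Let $A$ have the columns $\gamma(x_u)$ and $\gamma(y_i)$, and let $B$ have the columns $\gamma(x_u)$ and $\gamma(z_i)$. By Lemma 2 these matrices are not equivalent.

Up to a rational number, a sum of $m$ parameters of $A$ equals $(m-j)\xi+j\eta$ for some $0\le j\le m$. For $B$ it equals $(m-j-jr)\xi-j\eta$. Neither number is rational, so both matrices satisfy A1).

Suppose that $K\subseteq\mathbb Z_c$ has $r$ elements, that $i,i'\in T$, and that

$$i+i'+\sum_{u\in K}u=0\quad\text{in }\mathbb Z_c.\tag{4}$$

By Lemma 2, the vectors $\gamma(y_i)$, $\gamma(z_{i'})$ and $\gamma(x_u)$, $u\in K$, span a common hyperplane.

Translating $K$ by $v$ adds $rv$ to its sum. Since $\gcd(c,r)=1$, each sum is attained by exactly $\frac1c\binom cr$ sets $K$. So every $\gamma(y_i)$ lies on at least $\frac tc\binom cr$ common hyperplanes. Every $\gamma(x_u)$ lies on the $\binom{c-1}r$ common hyperplanes spanned by it and $r$ other shared columns. Therefore

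$$\delta(A,B)\ge\frac tc\binom cr\qquad\text{if }t\le c-r.\tag{5}$$

For $m=3$ take $t=\lfloor n/2\rfloor$. If $n$ is odd, (5) gives $\delta(A,B)\ge t$. If $n$ is even, then $T=\mathbb Z_c$, and (4) puts every column on at least $t$ common hyperplanes. Theorem 2 gives $D_1(3,n)\le n/2$, so equality holds with the floor.

For $m\ge4$ we may assume $n\ge r(r+1)$, since otherwise the bound is negative. Take the largest $t\le n/r-1$ with $n-t\equiv1\pmod r$. Then $t\ge1$, $t>n/r-r-1$ and $rt\le n-r$. In particular $t\le c-r$, and (5) gives

$$\theta(m,n)\ge\frac t{n-1}\prod_{l=1}^{r-1}\Big(1-\frac{t-1}{n-1-l}\Big)\ge\frac tn\Big(1-\frac1r\Big)^{r-1}\ge\kappa\Big(\frac1r-\frac{r+1}n\Big).\qquad∎$$

### 2.3. Sharpness of the construction

For $m\to\infty$ and $n/m^2\to\infty$, Theorems 2 and 3 differ by a factor $e$. Theorem 2 counts the hyperplanes through a single false column. To remove the factor, we must also control hyperplanes through two false columns.

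**Lemma 3.** *Let $m\ge4$, let $A$ satisfy A1), and put $\nu=n-d$. Let $U$ be a two-dimensional subspace and $I$ a uniformly random pattern. Then $\Pr(U\subseteq A_I)\le d^2/\nu^2$. If $U$ contains no column of $A$, then*

$$\Pr(U\subseteq A_I)\le\frac6{\nu^2}+\frac{6d^3}{\nu^3}.$$

**Proof.** Order the columns at random. Let $W_i$ be the span of the first $i$ of them, so that $A_I=W_d$. The number $\rho_i=\dim(U\cap W_i)$ increases, by one, exactly when the $i$-th column lies in $U+W_{i-1}$. Call step $i\le d$ a *hit* if this happens and $U+W_{i-1}\ne\mathbb R^m$.

The space $U+W_{i-1}$ has dimension $i+1-\rho_{i-1}$. If it is proper, it contains at most $2-\rho_{i-1}$ unused columns. So, given the past, a hit has probability at most $2/\nu$, and at most $1/\nu$ after an earlier hit.

If $U\subseteq W_d$, there are two hits. Two prescribed steps are both hits with probability at most $2/\nu^2$. Summing over the $\binom d2$ pairs of steps proves the first claim.

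Now suppose that $U$ contains no column. The probability of two hits among the last three steps is at most $6/\nu^2$. Otherwise the first hit occurs by step $p=d-3$. Given the past up to that hit, a second hit has probability at most $d/\nu$. It therefore suffices to prove

$$\Pr(U\cap W_p\ne0)\le6d^2/\nu^2.\tag{6}$$

For $p<2$ this event is empty, so let $p\ge2$.

Suppose that $|J|=p$ and $0\ne u\in U\cap A_J$. Then $u$ has at least two nonzero coefficients. Let $P$ be a pair of their indices, and put $K=J\setminus P$.

We claim that at most six pairs $P$ arise with a given $K$. Let $P_1\neq P_2$ arise, with vectors $u_1,u_2$. These vectors have different supports in the independent set $K\cup P_1\cup P_2$, so they span $U$. Thus $U\subseteq A_{K\cup P_1\cup P_2}$. For any pair $P$ arising with $K$, we have $|K\cup P_1\cup P_2\cup P|\le p+4=m$. Uniqueness of coefficients then gives $P\subseteq P_1\cup P_2$, which proves the claim.

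Hence the probability in (6) is at most $6\binom n{p-2}/\binom np\le6d^2/\nu^2$. ∎

**Theorem 4 (Upper bound).** *For all $n\ge m\ge4$ we have $\theta(m,n)\le\theta_m+O(m^{-2}+m/n)$, with an absolute constant. Consequently*

$$\theta(m,n)=\frac1{em}+O\Big(\frac1{m^2}+\frac mn\Big).$$

**Proof.** Since $\theta\le1$, we may assume $n\ge2m$, so that $\nu\ge n/2$. Let $A,B$ attain $D_1$, and scale parallel columns to be equal. Let $C$ be the set of shared columns. Let $A'$ and $B'$ be the sets of remaining columns, each of size $t\ge1$.

For a uniformly random pattern $I$, let $j$ be the number of its columns in $A'$. Let $Y$ be the number of columns of $B'$ in $A_I$. The hyperplane $A_I$ contains $d-j+Y$ columns of $B$, so it is common exactly when $Y=j$.

Counting incidences between $A'$ and common hyperplanes gives $tD_1\le\binom nd\,\mathbb E[Y\mathbf 1_{Y=j}]$. Hence

$$\theta\le\frac n{td}\,\mathbb E[Y\mathbf 1_{Y=j}].\tag{7}$$

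For every integer $\ell\ge1$ we have $Y\mathbf 1_{Y=j}\le Y\mathbf 1_{1\le j\le\ell}+Y(Y-1)/\ell$. We estimate the two terms and then choose $\ell$.

*First term.* Remove a uniformly random element from $I$ to obtain $K$. Let $j'$ be the number of columns of $K$ in $A'$, and put $w_\ell=\Pr(1\le j'\le\ell)$. Given any $I$ with $1\le j\le\ell$, the event $1\le j'\le\ell$ has probability at least $r/d$. So for each $b\in B'$, inequalities (2) and (3) give

$$\Pr(b\in A_I,\ 1\le j\le\ell)\le\frac dr\Pr(b\in A_I,\ 1\le j'\le\ell)\le\frac dr\Big(q+\frac{w_\ell}{n-r}\Big).$$

Let $Z$ be binomial with parameters $r$ and $t/n$. Comparing sampling with and without replacement gives $w_\ell\le\Pr(1\le Z\le\ell)+\binom r2/n$. Summing over $b$, we find

$$\frac n{td}\,\mathbb E[Y\mathbf 1_{1\le j\le\ell}]\le\frac{m-3}{n-1}+w_\ell\Big(\frac1r+\frac1{n-r}\Big)\le\frac{\Pr(1\le Z\le\ell)}r+O\Big(\frac mn\Big).\tag{8}$$

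*Second term.* Any four columns of $B$ are independent. So a plane spanned by two columns of $B'$ contains no column of $C$, and a column of $A'$ lies in at most one such plane. Hence at most $t$ of these planes contain a column of $A$. By Lemma 3,

$$\mathbb E[Y(Y-1)]\le t^2\Big(\frac{24}{n^2}+\frac{48d^3}{n^3}\Big)+\frac{8td^2}{n^2}.$$

With $\lambda=td/n$, this becomes

$$\frac n{td\ell}\,\mathbb E[Y(Y-1)]\le\frac\lambda\ell\Big(\frac{24}{d^2}+\frac{48d}n\Big)+\frac{8d}n.\tag{9}$$

*Choice of $\ell$.* Put $\mu=\mathbb EZ=rt/n$, so that $\lambda\le3\mu/2$.

- If $\mu\le12$, take $\ell=1$. Then $\Pr(Z=1)\le\max_{0\le x\le1}rx(1-x)^{r-1}=\kappa$.
- If $\mu>12$, take $\ell=\lfloor\mu/2\rfloor\ge\mu/3$. Chebyshev's inequality gives $\Pr(Z\le\ell)\le4/\mu<1/3<\kappa$.

In both cases $\Pr(1\le Z\le\ell)\le\kappa$ and $\lambda/\ell\le18$. Now (7)–(9) give the upper bound. The second statement follows from Theorem 3. ∎

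### 2.4. A fixed number of sensors

For fixed $m$, the error $O(m^{-2})$ can be removed by using the following statement, conjectured by Erdős (see [9]).

**(E)** *For fixed $h$, a set of at most $N$ points in the real plane, with at most $h$ on a line, has $o(N^2)$ lines containing four or more of its points.*

The recent preprint [12] states the following theorem. If $N$ points in the real plane have boundedly many on a line, then every family of $\Omega(N^2)$ collinear triples on distinct lines contains $\Omega(N^2)$ triples lying on one irreducible cubic.

This theorem implies (E). Suppose that $\Omega(N^2)$ lines carry four points $p_1,\dots,p_4$. Apply the theorem to the triples $p_1p_2p_3$, and then to the triples $p_1p_2p_4$ on the surviving lines. For large $N$ the two cubics share more than nine points, so they coincide. A line then meets an irreducible cubic in four points, which is impossible.

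We have not checked the proof in [12], so we keep (E) as a hypothesis. Only the next theorem uses it.

**Theorem 5 (Threshold – fixed dimension).** *Assume (E). Then $\lim_{n\to\infty}\theta(m,n)=\theta_m$ for every fixed $m\ge4$.*

**Proof.** By Theorem 3, only the upper bound is needed. We keep the notation of the previous proof, and constants may now depend on $m$. Inequalities (7) and (8), with $\ell=1$, give

$$\theta\le\theta_m+O(1/n)+R,\qquad R=\frac n{td}\,\mathbb E[Y\mathbf 1_{Y=j\ge2}].$$

Fix $\varepsilon>0$. If $t\le\varepsilon n$, then (9) with $\ell=1$ gives $R=O(\varepsilon+1/n)$. If $t>\varepsilon n$, then $R\le\varepsilon^{-1}\Pr(Y=j\ge2)$. It remains to show that only $o(n^d)$ common hyperplanes have $j\ge2$.

Discard the patterns $I$ in which some $d-1$ columns span a space containing a column of $B'$. By (2), these form a fraction at most $tdq=O(1/n)$ of all patterns.

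For a remaining $I$ with $Y=j\ge2$, choose two of its columns $a,a'\in A'$, and let $K$ consist of the other $m-3$. Consider the projective plane of $\mathbb R^m/A_K$. The nonzero images of the columns of $A$ and $B$ give at most $2n$ points. By A1), at most $2d$ of them lie on any line.

The line $A_I/A_K$ contains the distinct images of $a$ and $a'$. The columns of $B$ in $A_I$ span $A_I$, and those belonging to $C$ lie in $K$. So this line also contains two distinct images of columns of $B'$. These differ from the images of $a$ and $a'$, because $I$ was not discarded. The line therefore contains at least four points.

Different patterns with the same $K$ give different lines. By (E), applied in an affine chart containing all the points, there are $\binom n{d-2}\,o(n^2)=o(n^d)$ such patterns. ∎

## 3. SPARSE COMPONENT ANALYSIS

Theorem 4 of [1] asserts that the representation (1) is unique under three conditions on the data:

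(i) the columns of $X$ lie on finitely many hyperplanes, each column on just one, and each hyperplane carries at least $m$ columns of which any $m-1$ are independent;

(ii) there are $n$ lines, each the intersection of $m$ of these hyperplanes;

(iii) any $m$ of these lines span $\mathbb R^m$.

Condition (ii) excludes the simple example in Theorem 2, where one source is never active without another. It does not exclude the trigonometric example.

**Theorem 6 (Non-uniqueness under the SCA conditions).** *Let $m\ge4$, $n\ge4m^2$ and $g\ge m$. There is a matrix $X$ satisfying (i)–(iii), with $g$ columns on each hyperplane and each of the $n$ lines on more than $\frac1{4(m-2)}\binom{n-1}{m-2}$ hyperplanes, that has two representations satisfying A1) and A2) with non-equivalent mixing matrices.*

**Proof.** Take $A,B$ from Theorem 3. Since $n\ge4m^2$,

$$\frac{\delta(A,B)}{\binom{n-1}r}\ge\frac3{4er}>\frac1{4r}\ge\frac r{n-r}.$$

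Thus $\delta(A,B)>\binom{n-1}{r-1}\ge m$.

Suppose that the common hyperplanes through a column $a$ all contained a plane $U\ni a$. Each of them would be spanned by $U$ and $r-1$ other columns, so there would be at most $\binom{n-1}{r-1}$ of them. Hence their intersection is $\mathbb Ra$. Some $m-1$ of them already have this intersection, and adding one more gives (ii).

Condition (iii) is A1). Choosing $g$ generic vectors in each common hyperplane gives (i). The resulting data are represented by both $A$ and $B$. ∎

## 4. EXPLICIT EXAMPLES

### 4.1. Complete case

For $n=m$, Theorem 2 gives $m-2\le D_1\le m-2+\frac1{m-1}$, so $D_1=m-2$. The guarantee therefore requires all $m-1$ patterns containing each source. The group size needed in this case is studied in [7].

### 4.2. Overcomplete case

For three sensors and six sources, the threshold is attained by integer matrices:

$$A=\begin{pmatrix}1&0&0&1&2&6\\0&1&0&1&6&3\\0&0&1&1&1&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0&0&2&1&6\\0&1&0&1&3&6\\0&0&1&1&1&1\end{pmatrix}.$$

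All $3\times3$ minors of both matrices are nonzero. Their columns satisfy

$$\begin{aligned}b_4&=a_4+a_1,& b_5&=a_4+2a_2,& b_6&=6a_4-5a_3,\\ b_6&=a_5+4a_1,& b_4&=a_5-5a_2,& 2b_5&=a_5+a_3,\\ b_5&=a_6-5a_1,& b_6&=a_6+3a_2,& 3b_4&=a_6+2a_3.\end{aligned}$$

These nine relations form a Pappus configuration. Together with the coordinate planes, they show that 12 of the 15 planes spanned by columns of $A$ are common.

Every source belongs to at least three of the 12 patterns. Generic samples with these patterns satisfy the hypotheses of Theorems 1 and 4 of [1]. Yet any number of them is represented by both $A$ and $B$.

For four sensors and 100 sources, each source belongs to 4851 possible patterns. Inequality (5) with $c=51$ and $t=49$, together with Theorem 2, gives

$$1225\le D_1(4,100)\le1682.$$

The condition in [1] asks for four groups per source.

## 5. CONCLUSION

Under A1) and A2), with $n$ known, we studied identifiability conditions that count the zero patterns of each source and hold for all mixing matrices. The threshold is exact for $2\le k\le m-2$ and for $m=3$.

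For $k=1$, Theorems 2 and 3 show that the required fraction of patterns has order $1/m+m/n$ for all $n\ge m\ge3$. As $m\to\infty$, it is asymptotic to $m/n$ when $n/m^2\to0$, and to $1/(em)$ when $n/m^2\to\infty$. Assuming (E), the trigonometric construction is also asymptotically optimal for each fixed $m\ge4$. We have not determined the leading constant when $n$ is of order $m^2$.
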